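# On Packing a Monotone Submodular Knapsack of Unknown Capacity: The Best of Constantly Many Fixed Orders Attains 1 − 1/e

Claude

*Autonomous unpublished manuscript*

Consider a monotone submodular function on weighted items and a knapsack whose capacity is not known in advance. A universal policy is a fixed order of the items. Packing with discarding goes through this order and takes every item that still fits. A single policy cannot guarantee more than half of the optimum, whereas $1-1/e$ is achievable in polynomial time for a known capacity. We study *portfolios* of policies, of which the best one is used once the capacity is revealed.

Our main result is a deterministic polynomial-time algorithm that computes at most $2^{23}$ policies such that, for every capacity, one of them packs at least a $(1-1/e)$-fraction of the optimum with discarding. The number of policies depends neither on the instance nor on an accuracy parameter, and the factor is best possible in polynomial time unless $P=NP$. For capacities that are at least the weight of the heaviest item, the same guarantee holds without discarding.

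We also show that, disregarding running time, the best factor for $k$ policies with discarding is $1-(1+o(1))\frac{\ln k}{k}$. This holds for every class of objectives between weighted coverage functions and monotone subadditive functions. For $k=1$ our construction has a constant factor, which answers a question of Münch, Raach, and de Vries.

Keywords: *Submodular maximization, knapsack, unknown capacity, universal policy, portfolio.*

## 1. Introduction.

Selecting items with diminishing returns under a budget is a basic model for coverage, location and sensor placement problems.

**Definition 1.** *An **instance** $(I,f,w)$ consists of a set $I$ of $n$ items, weights $w_i>0$, and a monotone function $f\colon 2^I\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ and $f(i):=f(\{i\})>0$ for $i\in I$. We write $w(X):=\sum_{i\in X}w_i$, $f(i\mid S):=f(S\cup\{i\})-f(S)$, and*
$$\mathrm{Opt}(B):=\max\{f(X)\colon X\subseteq I,\ w(X)\le B\}.$$
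*The function $f$ is **submodular** if $f(i\mid S)\ge f(i\mid S')$ for $S\subseteq S'$, and **subadditive** if $f(X\cup Y)\le f(X)+f(Y)$ for all $X,Y$. Throughout, $\alpha:=1-1/e$.*

Submodular functions are subadditive, and $f$ is submodular unless stated otherwise. For submodular $f$ the positivity assumptions are harmless: weightless items can be packed first and contracted, and worthless items can be tried last. We access $f$ by a value oracle, and count oracle calls and arithmetic operations on real numbers as single steps.

For a known capacity $B$, the greedy algorithm of Wolsey (1982) has approximation factor $\omega=0.357\ldots$. Sviridenko (2004) reached $\alpha=0.632\ldots$ by guessing a few items of an optimal solution. By Feige (1998), no polynomial-time algorithm does better unless $P=NP$.

Often the plans must be fixed before the budget is. Think of an agency that has to get ranked lists of sensor sites approved before its funding is decided. Afterwards, it can only go down an approved list and build what it can afford.

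**Definition 2.** *A **universal policy** is a permutation $N$ of $I$. Given a capacity $B$, the set $E(N,B)$ **packed with discarding** arises by going through $N$ and adding each item that still fits. The set $K(N,B)$ **packed without discarding** is the longest prefix of $N$ of weight at most $B$. A capacity is **reasonable** if $B\ge\max_i w_i$.*

Münch, Raach, and de Vries (2024) showed that one policy matches Wolsey's algorithm at every reasonable capacity, even without discarding. They asked whether some policy has a constant factor at all capacities when discarding is allowed.

Their theorem also suggests a more ambitious question. If Wolsey's guarantee needs no knowledge of a reasonable capacity, how much knowledge does the optimal guarantee $\alpha$ need? For arbitrary capacities it needs some, since no single policy beats $1/2$, even for modular $f$ (Disser et al. 2017). We measure this knowledge by the number of policies that have to be prepared.

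**Definition 3.** *A **portfolio of size $k$** is a set $\mathcal P$ of at most $k$ universal policies. It is **$\rho$-robust** if*
$$\max_{N\in\mathcal P}f(E(N,B))\ge\rho\,\mathrm{Opt}(B)\qquad\text{for all }B\ge0.$$

Thus a portfolio of size $k$ is a non-adaptive solution that may be told $\lceil\log_2k\rceil$ bits about the capacity. Equivalently, one may pack $k$ times and keep the best result.

### 1.1. Results.

Our main result (Theorem 3) is that a constant number of bits suffices. For every monotone submodular instance we compute, in deterministic polynomial time, an $\alpha$-robust portfolio of size $2^{23}$. For reasonable capacities, this portfolio attains $\alpha$ without discarding. The constant is large, and we have not optimized it. What matters is that it is absolute, although the capacities range over arbitrarily many scales and nothing of the factor $\alpha$ is given up.

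We also determine the value of additional policies when running time is disregarded (Theorem 2). For monotone subadditive objectives and $k\ge9$, the best possible robustness of $k$ policies lies between
$$1-\frac{\ln k+2}{k}\qquad\text{and}\qquad 1-\frac{\ln k-\ln\ln k-2}{k}.$$
The upper bound holds already for weighted coverage functions. For $k=1$, the construction gives a policy with factor $1/10$, and with factor $\alpha/10$ in polynomial time for submodular $f$ (Corollary 1). This answers the question of Münch, Raach, and de Vries affirmatively.

| capacities and packing | running time | policies | factor | source |
|---|---|---|---|---|
| reasonable, without discarding | polynomial | $1$ | $\omega$ | Münch et al. (2024) |
| reasonable, without discarding | polynomial | $2^{23}$ | $1-1/e$ | Theorem 3 |
| arbitrary, with discarding | polynomial | $1$ | $(1-1/e)/10$ | Corollary 1 |
| arbitrary, with discarding | polynomial | $21$ | $>1/2$ | Corollary 1 |
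| arbitrary, with discarding | polynomial | $2^{23}$ | $1-1/e$ | Theorem 3 |
| arbitrary, with discarding | unrestricted | $k$ | $1-(1+o(1))\frac{\ln k}{k}$, tight | Theorem 2 |

Table 1: Guarantees of deterministic universal policies for monotone submodular objectives.

The proofs rest on two ideas. First, solutions of very different values can be merged into one policy. The cost to each solution is proportional to the values of the less valuable ones. This yields Theorem 2, but by itself it only approaches $\alpha$ as $k\to\infty$.

Second, the capacities at which the greedy analysis is nearly tight repel each other. If the analysis is nearly tight at one capacity, then we find a surplus over the factor $\alpha$ at the others, both nearby and at larger scales. This surplus pays for the merging.

### 1.2. Further related work.

For modular objectives, Disser et al. (2017) constructed a $1/2$-robust universal policy with discarding. Navarra and Pinotti (2017) obtained $1/2$ without discarding for reasonable capacities. For submodular objectives and arbitrary capacities, Kawase et al. (2019) gave a randomized universal policy with factor $0.11\ldots$ and constant-factor adaptive policies. Klimm and Knaack (2022) raised the deterministic adaptive factor to $\omega$. The idea that a sufficiently valuable item may be moved ahead of other items comes from the swap items of Disser et al. (2017), and our merging procedure uses it too.

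For unit weights, the greedy order alone attains $\alpha$ (Nemhauser et al. 1978). Bienkowski et al. (2026) showed that, in unrestricted time, one order attains $1/1.373$ in this case, and that no factor above $4/5$ can be guaranteed. Their analysis also exploits that the greedy bound cannot be tight everywhere. Kuhnle (2026) computes small item sets that contain good solutions for a range of budgets, leaving the extraction of these solutions to a later optimization.

Portfolios covering a family of objectives were studied by Gupta et al. (2025). Distributing a geometric sequence of targets cyclically over $k$ schedules, as we do in Proposition 1, is a known device from contract scheduling (Bernstein et al. 2002). We are not aware of earlier published bounds for portfolios of universal knapsack policies.

### 1.3. Outline.

Section 2 collects the solutions that we would use for known capacities. Section 3 merges solutions into policies and derives the trade-off between size and robustness. Section 4 proves the main result. The Appendix contains the upper bound of Theorem 2.

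## 2. Candidate solutions for known capacities.

We first compute a polynomial-size family of sets that contains a good solution for every capacity.

**Definition 4.** *The **greedy run from $S$ with pool $J\subseteq I$** is the chain $S=S_0\subset S_1\subset\cdots$ in which each step adds an item $i\in J$ maximizing $f(i\mid S_t)/w_i$, with ties broken by a fixed rule. The run ends when this maximum is zero.*

For all $S\subseteq I$ and all nonempty $O\subseteq J$, monotonicity and submodularity give the standard bound
$$f(O)\le f(S)+w(O\setminus S)\cdot\max_{i\in J}\frac{f(i\mid S)}{w_i}.\tag{1}$$

It will be convenient to record how much weight a chain spends per unit of value.

**Definition 5.** *Let $G=(S_0,\dots,S_r)$ be a chain in which each step adds one item and increases the value. For $f(S_0)\le y<f(S_r)$, let $G(y)$ be its last set of value at most $y$, and let $i$ be the item added next. The **price** at $y$ and the **cost** of $y$ are*
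$$\pi(y):=\frac{w_i}{f(i\mid G(y))},\qquad T(y):=w(S_0)+\int_{f(S_0)}^y\pi(u)\,du.$$

The cost interpolates the weights of the chain linearly, that is, $T(f(S_t))=w(S_t)$. Hence
$$w(G(y))\le T(y)\qquad\text{and}\qquad f(G(y))>y-f(i\mid G(y)).\tag{2}$$

**Definition 6.** *Let $M:=\{f(i)\colon i\in I\}$ and $I_\mu:=\{i\in I\colon f(i)\le\mu\}$. Let $\mu\le\nu$ be in $M$, and let $S$ be a set of the greedy run from $\emptyset$ with pool $I_\nu$. The **two-phase run** $(\nu,S,\mu)$ follows that run up to $S$, and then follows the greedy run from $S$ with pool $I_\mu$.*

*The family $\mathcal C$ of **candidates** consists of*

1. *the set $I$ and all sets of at most four items,*
2. *for each set $Y$ of four items, all sets of the greedy run from $Y$ with pool $\{i\colon f(i\mid Y)\le f(Y)/4\}$,*
3. *all sets of all two-phase runs.*

There are $O(n^5)$ candidates, and they can be computed in polynomial time. The next lemma is the partial enumeration argument of Khuller et al. (1999) and Sviridenko (2004). We guess one item more than they do, in order to keep a surplus.

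**Lemma 1.** *For every nonempty $O\subseteq I$ there is a candidate $X$ with $w(X)\le w(O)$ and*
$$f(X)\ge\alpha f(O)+\tfrac19\max_{i\in O}f(i).$$

*Proof.* Let $\mu:=\max_{i\in O}f(i)$. If $|O|\le4$, take $X=O$. Otherwise, build $Y\subseteq O$ by choosing, four times, a new item of $O$ with largest marginal value. Then $f(Y)\ge\mu$, and $f(i\mid Y)\le f(Y)/4$ for all $i\in O$. If $f(Y)=f(O)$, take $X=Y$.

In the remaining case, let $G$ be the run from $Y$ in Definition 6. Its pool contains $O$. By (1), the run reaches value at least $f(O)$, and
$$\pi(u)\le \frac{w(O\setminus Y)}{f(O)-u}\qquad\text{for }f(Y)\le u<f(O).$$
For $y:=f(O)-(f(O)-f(Y))/e$, integration gives $T(y)\le w(Y)+w(O\setminus Y)=w(O)$. By (2), the candidate $X=G(y)$ has weight at most $w(O)$ and value greater than
$$y-\frac{f(Y)}4=\alpha f(O)+\Big(\frac1e-\frac14\Big)f(Y)\ge\alpha f(O)+\frac\mu9.\qquad\square$$

## 3. Merging solutions into universal policies.

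In this section, $f$ only needs to be monotone and subadditive. We begin with a condition that guarantees a value for all capacities above a threshold.

**Definition 7.** *A policy $N$ **secures** the pair $(b,y)$ if there is a set $W$ with $w(W)\le b$ and $f(W)\ge y$ such that every item $i\notin W$ that precedes some item of $W$ has $f(i)\ge y$.*

A policy that secures $(b,y)$ also secures every pair $(b',y')$ with $b'\ge b$ and $y'\le y$. Let $N^*$ be a fixed policy that starts with an item maximizing $f(i)$.

**Lemma 2.** *Let $N$ secure $(b,y)$, and let $B\ge b$. Then $f(E(N,B))\ge y$. If $B$ is reasonable, then also $\max\{f(K(N,B)),f(K(N^*,B))\}\ge y$.*

*Proof.* Let $W$ be as in Definition 7. If $E(N,B)$ contains an item of value at least $y$, the first claim holds. Otherwise, whenever an item of $W$ is tried, the knapsack contains only items of $W$. Hence all of $W$ is packed.

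Let $B$ be reasonable. If some item has value at least $y$, then $N^*$ packs such an item. Otherwise $W$ is a prefix of $N$, so $W\subseteq K(N,B)$. □

### 3.1. The merging algorithm.

For the main result, we have to merge not only single sets but also short pieces of greedy runs.

**Definition 8.** *A **request** $(\mathcal X,V)$ consists of a **cap** $V>0$ and a chain $\mathcal X$ of sets whose smallest member $X^-$ and largest member $X^+$ satisfy $w(X^+)\le2w(X^-)$. Its **rank** $r$ is $1$ if $\mathcal X$ consists of one set, and $2$ otherwise.*

In both cases $w(X^+)\le r\,w(X^-)$.

The algorithm works with a list of *copies* of items, in which an item may occur repeatedly. The weight of a set of copies counts every copy. Its value is the value of the underlying set of items, so values are still monotone and subadditive. A copy is *$t$-small* if its value is less than the cap $V_t$.

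**Algorithm 1:**

**Input:** Requests $(\mathcal X_t,V_t)$ of ranks $r_t$, for $t=1,\dots,m$, with $V_1\ge\dots\ge V_m$.
**Output:** Universal policy $N$.

1. Let $L$ be the empty list.
2. **For** $t=1,\dots,m$, execute Lines 3–7.
3. Let $P$ be a list of new copies of the items of $X_t^+$ that has every member of $\mathcal X_t$ as a prefix.
4. Going through the $t$-small copies of $L$ from left to right, cut off up to $r_t$ consecutive *blocks*. A block is closed as soon as its value is at least $V_t$; an unfinished remainder is not a block.
5. **If** some block has weight at most $w(X_t^-)$, delete all blocks before the first such block.
6. **Else if** there are $r_t$ blocks, delete them and insert $P$ at the place of the last deleted copy.
7. **Else** delete all $t$-small copies and append $P$.
8. **Return** the items in the order of their first occurrence in $L$, followed by the items missing from $L$.

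Informally, the algorithm makes room for a new request by removing a little value from the earlier ones. If the copies to be removed are too light to make enough room, then they already meet the new request and stay in place.

**Theorem 1.** *Let $f$ be monotone and subadditive. Algorithm 1 runs in polynomial time. For every $j$ and every $X\in\mathcal X_j$, its output secures*
$$\Big(w(X),\ \min\{f(X),V_j\}-2\sum_{t>j}r_tV_t\Big).$$

*Proof.* The list never has more than $mn$ entries, which gives the running time.

Call a set $W$ of copies in $L$ *$j$-closed* if it contains every $j$-small copy that precedes one of its members. We show the following by induction on $t$. After iteration $t$, for all $j\le t$ and $X\in\mathcal X_j$, there is a $j$-closed set $W$ with
$$w(W)\le w(X)\qquad\text{and}\qquad f(W)\ge\min\{f(X),V_j\}-2\sum_{j<t'\le t}r_{t'}V_{t'}.$$

Case 1: $j=t$. After Line 5, the first block of weight at most $w(X_t^-)$ is $t$-closed and has value at least $V_t$. After Line 6 or 7, no $t$-small copy precedes $P$. Hence the prefix of $P$ corresponding to $X$ is $t$-closed.

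Case 2: $j<t$. Let $W$ be the set provided by the previous iteration, and let $D$ be the set of copies deleted in iteration $t$. By subadditivity, each block has value less than $2V_t$. The set $D$ consists of at most $r_t$ blocks, or of fewer blocks and a remainder of value less than $V_t$. Therefore
$$f(W\setminus D)\ge f(W)-f(D)\ge f(W)-2r_tV_t.$$
If $P$ is not inserted in front of a member of $W\setminus D$, then $W\setminus D$ is $j$-closed, and we are done.

Otherwise Line 6 was executed, and all of $D$ preceded a member of $W$. Since $V_t\le V_j$, the copies in $D$ are $j$-small, so $D\subseteq W$. All $r_t$ blocks are heavier than $X_t^-$, so $w(D)\ge r_tw(X_t^-)\ge w(P)$. Thus $(W\setminus D)\cup P$ is $j$-closed, weighs at most $w(W)$, and has value at least $f(W\setminus D)$. This completes the induction.

Finally, take $W$ after the last iteration, and let $\bar W$ be its underlying set of items. It has the same value as $W$ and no larger weight. If an item $i\notin\bar W$ precedes an item of $\bar W$ in $N$, then a copy of $i$ precedes a member of $W$ in $L$. Since $W$ is $j$-closed, $f(i)\ge V_j$. So $\bar W$ satisfies Definition 7. □

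### 3.2. The trade-off between size and robustness.

By Theorem 1, a few policies can imitate any given family of solutions.

**Proposition 1.** *Let $f$ be monotone and subadditive, $\mathcal D\subseteq2^I$, $k\ge1$ and $R>3$. Put*
$$\kappa:=\Big(1-\frac2{R-1}\Big)R^{-1/k}.$$
*In time polynomial in $n$, $k$ and $|\mathcal D|$, one can compute a portfolio of size $k$ such that, for every $X\in\mathcal D$, one of its policies secures $(w(X),\kappa f(X))$. For $k\ge2$ and $R=2k+1$, we have $\kappa\ge1-(\ln k+2)/k$.*

*Proof.* Sets of value zero can be ignored. Let $q:=R^{1/k}$. Let $y_1$ be the smallest positive value of a set in $\mathcal D$, and let $y_{\ell+1}$ be the smallest such value that is at least $qy_\ell$, as long as one exists. Let $X_\ell$ be a lightest set of $\mathcal D$ with value in $[y_\ell,qy_\ell)$.

For each residue modulo $k$, apply Algorithm 1 to the requests $(\{X_\ell\},y_\ell)$ whose index $\ell$ has this residue, sorted by decreasing cap. Consecutive caps differ by a factor of at least $R$. By Theorem 1, the policy responsible for $\ell$ secures
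$$\Big(w(X_\ell),\ y_\ell-\frac{2y_\ell}{R-1}\Big).$$
Every $X\in\mathcal D$ of positive value has $f(X)\in[y_\ell,qy_\ell)$ for some $\ell$, and then $w(X_\ell)\le w(X)$. This proves the first claim.

For $R=2k+1$, we have $\kappa\ge1-(1+\ln(2k+1))/k$. The second claim follows since $2k+1\le ek$ for $k\ge2$. □

Take $\mathcal D=2^I$ or $\mathcal D=\mathcal C$, and apply Lemmas 1 and 2. With $(k,R)=(1,5)$ we get $\kappa=1/10$, and with $(k,R)=(21,46)$ we get $\alpha\kappa>0.503$. This gives:

**Corollary 1.** *Every monotone subadditive instance has a $1/10$-robust universal policy. For monotone submodular instances, an $\alpha/10$-robust universal policy and a $0.503$-robust portfolio of size $21$ can be computed in polynomial time.*

For large $k$, Proposition 1 is asymptotically sharp, including the leading constant.

**Theorem 2.** *Let $\mathcal F$ be a class of monotone subadditive functions that contains the weighted coverage functions. Let $\rho_k$ be the supremum of all $\rho$ such that every instance with objective in $\mathcal F$ has a $\rho$-robust portfolio of size $k$. For $k\ge9$,*
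$$1-\frac{\ln k+2}{k}\ \le\ \rho_k\ \le\ 1-\frac{\ln k-\ln\ln k-2}{k}.$$

The lower bound is Proposition 1 with $\mathcal D=2^I$, combined with Lemma 2. The upper bound is proved in the Appendix.

## 4. Attaining 1 − 1/e with a constant number of policies.

We return to submodular $f$ and prove the main result.

**Theorem 3.** *There is a deterministic polynomial-time algorithm that computes, for every monotone submodular instance, a portfolio $\mathcal P$ of size $2^{23}$ with*
$$\max_{N\in\mathcal P}f(E(N,B))\ge\Big(1-\frac1e\Big)\mathrm{Opt}(B)\qquad\text{for all }B\ge0,$$
$$\max_{N\in\mathcal P}f(K(N,B))\ge\Big(1-\frac1e\Big)\mathrm{Opt}(B)\qquad\text{for all reasonable }B.$$

Evaluating such a portfolio solves the problem with known capacity. So, by Feige (1998), the factor cannot be improved in polynomial time unless $P=NP$. The restriction to reasonable capacities in the second inequality cannot be dropped either.

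**Example 1.** *Let $f$ be modular on items $1,\dots,k+1$, with $w_j=j$ and $f(j)=H^j$ for some large $H$. Given $k$ policies, some item $j$ is first in none of them. At capacity $j$, none of the policies packs an item $j'\ge j$ without discarding. So each of them obtains less than $\mathrm{Opt}(j)/(H-1)$.*

### 4.1. Breakpoints and their surplus.

We cannot compute $\mathrm{Opt}(B)$. Instead we use a computable upper bound that retains the two properties of an optimal solution that we need, namely (1) and Lemma 1.

**Definition 9.** *A **breakpoint** is the weight $b$ of a nonempty candidate. For $\mu\in M$, put*
$$A_b:=\max\{f(X)\colon X\in\mathcal C,\ w(X)<b\},\qquad d_\mu(S):=\max_{i\in I_\mu}\frac{f(i\mid S)}{w_i},$$
$$v(b,\mu):=\min\Big\{\frac{A_b-\mu/9}{\alpha},\ \min_{S\in\mathcal C}\big(f(S)+b\,d_\mu(S)\big)\Big\}.$$
*Let $\mu_b\in M$ maximize $v(b,\mu)$, and let $v_b:=v(b,\mu_b)$. The **surplus** of $b$ is $s_b:=A_b-\alpha v_b$. A breakpoint with $v_b>0$ is **tight** if $s_b\le v_b/4000$, and **loose** otherwise.*

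By definition,
$$0<\mu_b\le9s_b\qquad\text{and}\qquad d_{\mu_b}(S)\ge\frac{v_b-f(S)}b\quad\text{for all }S\in\mathcal C.\tag{3}$$

We say that a policy *settles* $b$ if it secures $(w(X),\alpha v_b)$ for some candidate $X$ with $w(X)<b$.

**Lemma 3.** *Suppose that a portfolio contains $N^*$ and that every breakpoint $b$ with $v_b>0$ is settled by one of its policies. Then the portfolio satisfies both inequalities of Theorem 3.*

*Proof.* The cases $B\ge w(I)$ and $\mathrm{Opt}(B)=0$ are trivial. Otherwise, let $b$ be the smallest breakpoint greater than $B$, which exists since $I\in\mathcal C$. Let $O$ be optimal for $B$, and let $\mu:=\max_{i\in O}f(i)$.

By Lemma 1, $f(O)\le(A_b-\mu/9)/\alpha$. By (1), $f(O)\le f(S)+b\,d_\mu(S)$ for all $S$. Hence $v_b\ge v(b,\mu)\ge\mathrm{Opt}(B)>0$, and some policy settles $b$. By the choice of $b$, every candidate of weight less than $b$ has weight at most $B$. The claim follows from Lemma 2. □

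Loose breakpoints will be settled by Proposition 1. To study the tight ones, define the *reference price*
$$\pi_b(u):=\frac b{v_b-u}\qquad(0\le u<v_b).$$
It satisfies
$$\int_0^{\alpha v_b}\pi_b(u)\,du=b,\qquad\text{and}\qquad \pi_b(u)\le\frac{3b}{v_b}\quad\text{for }u\le\tfrac23v_b.\tag{4}$$

All sets of a two-phase run are candidates. By (3), we can therefore make the following observation. *Whenever such a run is at a set of value less than $v_b$ and its current pool contains $I_{\mu_b}$, it takes another step, and on this step $\pi(u)\le\pi_b(u)$ for $u<v_b$.*

If the surplus is small, then this inequality is nearly an equality on average.

**Lemma 4.** *Let $b$ be a breakpoint with $v_b>0$. Let $G$ be a two-phase run $(\nu,S,\mu)$ with $\mu\ge\mu_b$, $f(S)\le\alpha v_b$ and $s_b+\mu\le v_b/30$. Then $G$ reaches value at least $v_b$, its price satisfies $\pi\le\pi_b$ on $[0,v_b)$, and*
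$$\int_0^{\alpha v_b}(\pi_b-\pi)\,du\le\frac{3b}{v_b}(s_b+\mu).$$

*Proof.* The first two claims follow from the observation above. Put $y:=A_b+\mu=\alpha v_b+s_b+\mu$, so that $y<\frac23v_b$. The step after $G(y)$ belongs to the second phase, so it gains at most $\mu$.

By (2), the candidate $G(y)$ has value greater than $A_b$. Its weight is therefore at least $b$, and so $T(y)\ge b$. With (4) we obtain
$$\int_0^{\alpha v_b}(\pi_b-\pi)\,du=b-T(\alpha v_b)\le T(y)-T(\alpha v_b)\le\frac{3b}{v_b}(s_b+\mu).\qquad\square$$

### 4.2. Tight breakpoints at different scales.

One price function cannot stay close to two reference prices of different shapes. Consequently, a tight breakpoint forces a surplus at all tight breakpoints of much larger value.

**Lemma 5.** *If $b$ and $c$ are tight and $v_c\ge2v_b$, then $s_c>v_b/2000$.*

*Proof.* Scale the values so that $v_b=1$, and suppose that $s_c\le1/2000$. Then both surpluses are at most $1/2000$, and $\mu:=\max\{\mu_b,\mu_c\}\le9/2000$ by (3).

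Apply Lemma 4 to the run $(\mu,\emptyset,\mu)$, once for $b$ and once for $c$. For $x\in\{b,c\}$ we have $\pi\le\pi_x$ and $\pi_x\ge x/v_x$ on $[0,v_x)$. Hence
$$\int_0^{\alpha v_x}\Big(1-\frac\pi{\pi_x}\Big)du\le3(s_x+\mu)\le0.015,\tag{5}$$
and the integrand is nonnegative.

The ratio
$$\theta(u):=\frac{\pi_b(u)}{\pi_c(u)}=\frac bc\cdot\frac{v_c-u}{1-u}$$
is increasing on $[0,1)$. Since $v_c\ge2$,
$$\frac{\theta(0.4)}{\theta(0.2)}=\frac43\cdot\frac{v_c-0.4}{v_c-0.2}\ge\frac{32}{27}>\frac1{0.92^2}.$$
Therefore $\theta(0.4)\ge1/0.92$ or $\theta(0.2)\le0.92$.

In the first case, $\pi\le\pi_c\le0.92\,\pi_b$ on $[0.4,0.6]$. In the second case, $\pi\le\pi_b\le0.92\,\pi_c$ on $[0,0.2]$. Either way, one of the two integrals in (5) is at least $0.2\cdot0.08=0.016$, a contradiction. □

### 4.3. Tight breakpoints at the same scale.

**Definition 10.** *Let $y_1$ be the smallest value $v_b$ of a tight breakpoint. Let $y_{\ell+1}$ be the smallest such value that is at least $1.005\,y_\ell$, as long as one exists. **Band** $\ell$ consists of the tight breakpoints with $y_\ell\le v_b<1.005\,y_\ell$. Its **center** is a member of least surplus, and this surplus is denoted by $\sigma_\ell$.*

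The surplus $\sigma_\ell$ may be arbitrarily small compared with $y_\ell$, so we cannot cover a band by constantly many individual sets. However, a single two-phase run handles all breakpoints of the band whose values are not very close to that of the center.

**Lemma 6.** *Let $c$ be the center of band $\ell$, and let $\sigma:=\sigma_\ell$. In polynomial time one can compute a request $(\mathcal X,y_\ell)$ with $\mathcal X\subseteq\mathcal C$ and the following property. For every $b$ in the band with $|v_b-v_c|\ge1200\sigma$, some $X\in\mathcal X$ has $w(X)<b$ and $f(X)\ge\alpha v_b+\sigma$.*

*Proof.* Scale values and weights so that $v_c=1$ and $c=1$. Then $0.995<y_\ell\le1$, $\sigma\le1/4000$, and $\sigma+\mu_c\le10\sigma$. Let $\nu$ be the largest $\mu_b$ in the band. By (3), $\nu\le9\cdot1.005/4000<0.0023$.

*The request.* The greedy run from $\emptyset$ with pool $I_\nu$ reaches value at least $1$. Let $S$ be its last set of value at most $\alpha y_\ell$, and put $z:=f(S)$. By (2),
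$$0.6<\alpha y_\ell-\nu<z\le\alpha y_\ell.$$
Let $G$ be the two-phase run $(\nu,S,\mu_c)$. By Lemma 4, its price satisfies $\pi\le\pi_c$ on $[0,1)$, and
$$\int_0^z(\pi_c-\pi)\,du\le30\sigma.\tag{6}$$

Let $\mathcal X$ consist of the sets of $G$ that contain $S$ and have value at most $0.64$. Their weights are at most $T(0.64)\le\ln(1/0.36)<1.1$. By (6), their weights are at least $w(S)=T(z)\ge\ln2.5-30\sigma>0.9$. Thus $(\mathcal X,y_\ell)$ is a request.

*Comparing the reference prices.* Fix $b$ as in the statement, and write $v:=v_b$. Then $0.995<v<1.005$ and
$$0\le\alpha v-z<0.005\alpha+\nu<0.006.$$
On $[0,0.64]$, define
$$\Delta(u):=\pi_b(u)-\pi_c(u)=\frac{\lambda(u)}{(1-u)(v-u)},\qquad\text{where }\lambda(u):=b(1-u)-(v-u).$$
On this interval the denominator lies between $1/8$ and $1.005$. The function $\lambda$ is affine, and
$$\Lambda:=\max_{u\in[0,1]}|\lambda(u)|\ge|\lambda(1)|=|1-v|\ge1200\sigma.$$

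Each value of $\lambda$ on $[0,1]$ is a linear combination of $\lambda(0.15)$ and $\lambda(0.45)$ with coefficients of absolute value less than $3$. These two numbers are the averages of $\lambda$ on $[0,0.3]$ and on $[0.3,0.6]$. Hence
$$\Lambda\le3\big(|\lambda(0.15)|+|\lambda(0.45)|\big)\le10\int_0^{0.6}|\lambda|\,du.$$
It follows that
$$\int_0^z|\Delta|\,du\ge0.099\Lambda\qquad\text{and}\qquad\int_z^{\alpha v}|\Delta|\,du\le0.006\cdot8\Lambda=0.048\Lambda.\tag{7}$$

*The saving at $b$.* The first phase uses the pool $I_\nu\supseteq I_{\mu_b}$. So $\pi\le\min\{\pi_b,\pi_c\}$ on $[0,z)$, and there
$$|\Delta|\le(\pi_b-\pi)+(\pi_c-\pi).$$
On $[z,\alpha v]$ we still have $\pi\le\pi_c$, and there $\pi_b-\pi\ge-|\Delta|$. Together with (4), (6) and (7), this gives
$$b-T(\alpha v)=\int_0^{\alpha v}(\pi_b-\pi)\,du\ge0.099\Lambda-30\sigma-0.048\Lambda>30\sigma,$$
where the last step uses $\Lambda\ge1200\sigma>0$.

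Put $y:=\alpha v+\sigma+\mu_c$, so that $z\le y<0.64$. Since $\pi\le\pi_c\le3$ on $[0,0.64]$, we have $T(y)\le T(\alpha v)+30\sigma<b$. The set $X:=G(y)$ belongs to $\mathcal X$, and the step after it gains at most $\mu_c$. By (2), $w(X)<b$ and $f(X)>\alpha v+\sigma$. □

The remaining breakpoints of the band have values in an interval of length $O(\sigma_\ell)$, and each has surplus at least $\sigma_\ell$. Constantly many individual sets suffice for them.

**Lemma 7.** *For each band $\ell$, one can compute in polynomial time at most $3042$ requests, all with cap $y_\ell$ and all consisting of candidates, with the following property. For every $b$ in the band, one of the requests contains a set $X$ with*
$$w(X)<b\qquad\text{and}\qquad\min\{f(X),y_\ell\}\ge\alpha v_b+\sigma_\ell/2.$$

*Proof.* Let $c$ be the center, and let $\sigma:=\sigma_\ell$. Take the request of Lemma 6. In addition, for each integer $t$ with $|t|\le1520$, take the request $(\{X_t\},y_\ell)$, where $X_t$ is a lightest candidate of value at least $\alpha v_c+t\sigma/2$, if there is one.

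Every $b$ in the band satisfies $\alpha v_b+\sigma<y_\ell$, so the cap plays no role. If $|v_b-v_c|\ge1200\sigma$, Lemma 6 applies. Otherwise $\alpha|v_b-v_c|<759\sigma$, and there is an integer $t$ with $|t|\le1520$ and
$$\alpha v_b+\frac\sigma2\ \le\ \alpha v_c+\frac{t\sigma}2\ \le\ \alpha v_b+\sigma\ \le\ A_b.$$
The last inequality holds since $s_b\ge\sigma$. By the definition of $A_b$, the set $X_t$ exists and has weight less than $b$. □

### 4.4. Assembling the portfolio.

A request of band $\ell$ tolerates a loss of $\sigma_\ell/2$. We say that a band $m<\ell$ *obstructs* band $\ell$ if $y_m>\sigma_\ell/16$.

**Lemma 8.** *Every band is obstructed by fewer than $2300$ bands.*

*Proof.* Let $m$ obstruct $\ell$. Apply Lemma 5 to a tight breakpoint $b$ with $v_b=y_m$ and to the center of band $\ell$. It shows that $y_m>y_\ell/2$ or $y_m<2000\sigma_\ell$. Therefore
$$y_m\in(y_\ell/2,\ y_\ell)\ \cup\ (\sigma_\ell/16,\ 2000\sigma_\ell).$$
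The numbers $y_m$ grow by factors of at least $1.005$. Since $1.005^{139}>2$ and $1.005^{2080}>32000$, the two intervals contain at most $139$ and $2080$ of them, respectively. □

**Algorithm 2:**

**Input:** A monotone submodular instance $(I,f,w)$.
**Output:** Portfolio $\mathcal P$.

1. Compute the candidates, the breakpoints and the bands.
2. Let $\mathcal P$ consist of $N^*$ and the portfolio of Proposition 1 for $\mathcal D=\mathcal C$, $k=2^{16}$ and $R=2k+1$.
3. For each band, compute the requests of Lemma 7 and give them distinct numbers in $\{1,\dots,3042\}$.
4. In increasing order of $\ell$, give band $\ell$ a color in $\{1,\dots,2300\}$ that no band obstructing it has.
5. For each color and each number, apply Algorithm 1 to the requests with this number from the bands of this color, sorted by decreasing cap. Add the resulting policy to $\mathcal P$.
6. **Return** $\mathcal P$.

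Line 2 takes care of the loose breakpoints, and Lines 3–5 take care of the tight ones. The coloring in Line 4 exists by Lemma 8. We can now prove Theorem 3.

*Proof of Theorem 3.* Algorithm 2 is deterministic and runs in polynomial time. It returns at most
$$1+2^{16}+2300\cdot3042<2^{23}$$
policies. By Lemma 3, it remains to show that every breakpoint $b$ with $v_b>0$ is settled.

Case 1: $b$ is loose. Put $\eta:=1/4000$, and let $X$ be a candidate with $w(X)<b$ and $f(X)=A_b$. Then $A_b>(\alpha+\eta)v_b$. For $k=2^{16}$ we have $(\ln k+2)/k<\eta$. Hence a policy from Line 2 secures $(w(X),(1-\eta)A_b)$. Since $(1-\eta)(\alpha+\eta)\ge\alpha$, this policy settles $b$.

Case 2: $b$ is tight and lies in band $\ell$. Let $X$ be the set given by Lemma 7, and let $N$ be the policy into which its request is merged in Line 5.

Whenever two bands $m<m'$ have the same color, we have $y_m\le\sigma_{m'}/16\le y_{m'}/2$. So the caps of the requests merged into $N$ after that of band $\ell$ start at no more than $\sigma_\ell/16$ and at least halve each time. Their sum is at most $\sigma_\ell/8$.

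All ranks are at most $2$. By Theorem 1, the policy $N$ therefore secures
$$\Big(w(X),\ \min\{f(X),y_\ell\}-\frac{\sigma_\ell}2\Big).$$
By Lemma 7, $w(X)<b$ and the second entry is at least $\alpha v_b$. Thus $N$ settles $b$. □

## 5. Conclusion.

For monotone submodular objectives, the optimal polynomial-time factor $1-1/e$ is attained by the best of constantly many orders, all computed without knowing the capacity. This holds for all capacities with discarding, and for reasonable capacities without it. When running time is disregarded, the worst-case loss of $k$ orders with discarding is $(1+o(1))\ln k/k$.

We have not determined the least number of policies for which $1-1/e$ is attainable with discarding in polynomial time. It is at least $2$ by Disser et al. (2017) and at most $2^{23}$ by Theorem 3. Deciding whether two or three policies suffice seems to require a much finer analysis of the loose breakpoints as well as the tight ones.

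## A. Appendix.

### A.1. Proof of the upper bound in Theorem 2.

*Proof.* Fix $q>1$. We define a weighted coverage function. Its universe consists of the points $\xi\in\{0,1\}^{k+1}$, each of profit $2^{-(k+1)}$, and of elements $u_1,\dots,u_{k+1}$, where $u_j$ has profit $q^j-q^{j-1}$. For $j=1,\dots,k+1$ there are two items:

- a *light* item $x_j$ of weight $1$, which covers all points with $\xi_j=1$;
- a *heavy* item $x'_j$ of weight $2k+2j$, which covers $u_1,\dots,u_j$ and all points with $\xi_j=0$.

The value of a set of items is the total profit it covers. For $B_j:=2k+2j+1$, we have $\mathrm{Opt}(B_j)\ge f(\{x_j,x'_j\})=q^j$. A set of weight at most $B_j$ contains at most one heavy item, and the index of this item is at most $j$.

Given $k$ policies, choose $j$ such that $x_j$ is the first light item in none of them. Let $N$ be one of the policies, and let $x_i$ be its first light item, so $i\ne j$. When $x_i$ is tried at capacity $B_j$, the knapsack has weight at most $B_j-1$. Hence $x_i$ is packed.

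If $x'_j$ is also packed, then $E(N,B_j)=\{x_i,x'_j\}$, which has value $q^j-1/4$. If $x'_j$ is not packed, then $f(E(N,B_j))\le q^{j-1}$. Consequently,
$$1-\rho_k\ge\min\Big\{1-\frac1q,\ \frac1{4q^{k+1}}\Big\}.$$

Let $\tau:=\ln\frac{k}{4\ln k}$, which is positive for $k\ge9$, and choose $q:=e^{\tau/(k+1)}$. The second term of the minimum equals $\ln k/k$. For the first term, note that $\tau(1+\tau)\le2e^\tau\le k/4$. Therefore
$$1-\frac1q\ge\frac\tau{k+1+\tau}\ge\frac1k\Big(\tau-\frac{\tau(1+\tau)}k\Big)\ge\frac{\tau-1/4}k\ge\frac{\ln k-\ln\ln k-2}k.\qquad\square$$
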